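# Worst-Case Band Complexity of Approximate Linear Programming for Logistic MDPs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Logistic MDPs model long-term user interaction by placing a logistic response variable inside a factored transition model. Mladenov et al. solve them by approximate linear programming (ALP), replacing the sigmoid with a constant on each of several *bands*. Their error bound for this replacement concerns exact policy evaluation. We show that it cannot be extended to ALP, and determine what holds in its place.

Let rewards lie in $[0,1]$, let $\gamma\ge0.9$ and $H=1/(1-\gamma)$, and let $\varepsilon$ be at most a small constant times $H$. We ask how many bands, fixed in advance, keep the weighted $L_1$ error within $\varepsilon$ of that of exact ALP. For piecewise-constant approximation, and for their ALP-APPROX algorithm started from the constraints $V\ge0$, the worst-case answer is $\Theta(\kappa H^2/\varepsilon)$. Here $\kappa\ge4$ is a condition number of the basis and state weighting, and it can be arbitrarily large. State aggregations need only $\Theta(H^{3/2}/\varepsilon)$ piecewise-constant bands in the worst case. For every other basis and $\gamma$ near 1, no finite number suffices for all weightings and (unfactored) dynamics.

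A small change removes $\kappa$: round *both* response probabilities down. Then $O(H^2/\varepsilon)$ bands suffice for every basis and weighting, which is optimal among band schemes. This guarantee is one-sided. When $\kappa$ may be exponential, approximating the ALP optimum itself is NP-hard, even with one response variable and treewidth two. For models of the same width, any LP that captures the ALP constraints for all weight vectors, to any finite tolerance, can require exponential size.

## 1 Introduction

Advertising and recommender systems usually predict a user's next response with logistic regression. Mladenov et al. [9] showed how to reuse such a predictor for long-term optimization. Their *logistic MDPs* become ordinary factored MDPs once the response is fixed. To apply ALP, they cut the range of the sigmoid into bands and treat the response probability as constant on each. Constraint generation then takes one linear Boolean optimization per band, so the number of bands governs the cost of each iteration.

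Their Theorems 6 and 7 show that $O(\|\mathbf u\|_1H^2/(\mu\varepsilon^2))$ bands preserve the value of every policy to within $\varepsilon$. Here $\mathbf u$ is the vector of regression weights and $\mu$ is a mixing rate. Their stated aim is a guarantee relative to exact ALP, but the planning guarantee they derive assumes no value function approximation. In this work, we show that this assumption is essential. ALP can be arbitrarily sensitive to the response probability in an MDP whose true values barely depend on it.

We measure the *excess error* of a method: its weighted $L_1$ distance from the optimal value function, less that of exact ALP. Rewards lie in $[0,1]$ throughout. Our lower bounds on the number of bands assume that $\gamma\ge0.9$, that $\varepsilon/H$ is below a small constant, and that the bands are chosen before the instance. The contributions are as follows.

- In Section 4.1, we show that piecewise-constant approximation needs $\Theta(\kappa H^2/\varepsilon)$ bands for excess error $\varepsilon$, where $\kappa\ge4$ is the condition number of Section 2.1. The lower bound uses three binary variables, the indicator basis of [9], logits in $[-1,1]$, and a constant mixing rate.
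- In Section 4.2, we prove the same bounds for ALP-APPROX, started from the constraints $V\ge0$. With at most $\kappa H/240$ bands, its policy can lose over 80% of the optimal value from a given start state, on an instance that exact ALP solves perfectly.
- In Section 4.3, we show that state aggregations are the only bases for which piecewise-constant approximation has a guarantee, at every discount factor, that holds for all weightings and (unfactored) dynamics. They need $\Theta(H^{3/2}/\varepsilon)$ bands in the worst case, with no dependence on $\mathbf u$ or on mixing.
- In Section 4.4, we give a band scheme, ALP-FLOOR, that needs $O(H^2/\varepsilon)$ bands for all bases and weightings. No band scheme does better in the worst case.
- In Section 5, we turn to models of treewidth two. Approximating the ALP optimum is NP-hard when $\kappa$ may be exponential. The compact compilation of constraints suggested at the end of [9] is impossible if it must be valid for all weight vectors.

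## 2 Background and Related Work

We first fix notation, and then describe the closest earlier results.

### 2.1 Logistic MDPs and Approximate Linear Programming

In a finite logistic MDP, taking action $\mathbf a$ at state $\mathbf x$ produces a response $\varphi\in\{\top,\bot\}$. The probability of $\top$ is $p=\sigma(f(\mathbf x,\mathbf a))$, where the logit $f$ is linear in one-hot features. The reward is $R(\mathbf x,\mathbf a,\varphi)\in[0,1]$. Given $\varphi$, the next state $\mathbf x'$ is drawn from a dynamic Bayesian network (DBN). Define

$$Q^V_\varphi(\mathbf x,\mathbf a)=R(\mathbf x,\mathbf a,\varphi)+\gamma\,\mathbb E[V(\mathbf x')\mid\mathbf x,\mathbf a,\varphi].$$

Let $\mathcal V$ be the span of the basis functions, which includes the constants. Let $\alpha$ be a distribution over states, and write $\alpha(V)$ for the mean of $V$. ALP minimizes $\alpha(V)$ over $V\in\mathcal V$ subject to

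$$p\,Q^V_\top(\mathbf x,\mathbf a)+(1-p)\,Q^V_\bot(\mathbf x,\mathbf a)-V(\mathbf x)\le0\qquad\forall\,\mathbf x,\mathbf a.\tag{1}$$

We call the left side the *violation*, and denote the optimum by $J$. Every feasible $V$ dominates the optimal value function $V^*\ge0$, and the constant $H$ is feasible. Hence $0\le J\le H$, and exact ALP has error $J-\alpha(V^*)$. The *excess error* of a function $V$ is

$$E(V)=\|V-V^*\|_{1,\alpha}-\big(J-\alpha(V^*)\big)=\alpha(V)-J+2\,\alpha\big((V^*-V)_+\big).\tag{2}$$

Adding a constant $\eta H$ to $V$ lowers every violation by $\eta$. This gives the following fact, which is also used in [9, Thm. 2].

**Observation 1.** *If no violation of $V\in\mathcal V$ exceeds $\eta$, then $V+\eta H$ is feasible, and so $V\ge V^*-\eta H$.*

The *condition number* of the basis and weighting is

$$\kappa=\sup\{\|V\|_\infty/\alpha(V):V\in\mathcal V,\ V\ge0,\ V\neq0\}.$$

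The experiments in [9] use the *indicator basis*, with one function for each value of each state variable. Every nonnegative function in its span is a sum of nonnegative functions of single variables. For this basis, $1/\kappa$ is therefore the smallest marginal probability of any value. In particular, $\kappa$ is at least the largest domain size.

### 2.2 Band Approximations

A *band scheme* partitions $(0,1)$, or equivalently logit space, into $m$ intervals. It assigns each interval two coefficients $\hat p^\top,\hat p^\bot\ge0$ whose sum is at most 1. The *banded LP* uses these in place of $p$ and $1-p$ in Eq. 1. We write $\hat J$ for its optimum and $\hat V$ for any optimal solution.

A scheme is *piecewise constant* (PWC) if its coefficients have the form $\hat p$ and $1-\hat p$. These are the schemes of [9], and their banded LP is exact ALP for the approximate dynamics analyzed there. The *midpoint scheme* has $m$ bands of equal width in $(0,1)$, with $\hat p$ at the center of each.

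ALP-APPROX [9, Sec. 4.3] uses a PWC scheme only to search for constraints. Given the solution of the current master LP, it finds in each band a *candidate* pair of maximum banded violation. It stops if no candidate has a positive true violation. Otherwise, it adds the true constraint of the candidate whose true violation is largest. The first master must be kept bounded, and [9] does not specify how. We start it with the valid constraints $V\ge0$.

### 2.3 Model Error in MDPs and in ALP

The effect of transition error on exact values is described by the simulation lemma [8]. The scale $H^{3/2}$ is familiar from variance-based analyses [3], and Hellinger arguments like the one in Theorem 6(a) are standard [6].

For ALP, Petrik et al. [12] control the effect of estimated transitions by bounding the norm of the weights. Constraint relaxations are studied in [5, 13], and lowering the discount factor in [11]. ALP-FLOOR also lowers the effective discount factor.

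Our examples combine known ingredients. One is amplification by linear extrapolation, as in the divergence example of Tsitsiklis and Van Roy [15] and the "virtual loops" of Petrik and Zilberstein [13]. The other is the Lyapunov functions of de Farias and Van Roy [4], which supply our feasible solutions. We place the model at the threshold where such a function ceases to exist. Number problems have been encoded in logit objectives before [1], and in lower bounds for knapsack polytopes [14]. We know of no earlier lower bound on the number of bands.

## 3 A Self-Exciting Logistic MDP

Most of our lower bounds use one small model, in which a click makes further visits likely. Assume $\gamma\ge0.9$ and $\kappa\ge4$.

In any scheme with $m$ bands, some band contains an open interval $I\subseteq(0.4,0.6)$ of length $0.2/m$. If the scheme is PWC, some $p\in I$ has $|\hat p-p|\ge0.06/m$. After exchanging the names of the two responses if necessary,

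$$0.4<p<0.6,\qquad \hat p\ \ge\ p+\frac{0.06}{m}\ \ge\ \Big(1+\frac1{10m}\Big)p.\tag{3}$$

The state is $\mathbf y\in\{0,1\}^3$, and a click ($\top$) has probability $p$ everywhere. There are two actions and three parameters $q,r,\ell$.

- At an *active* state $\mathbf y\ne\mathbf0$, the action has no effect. A click earns 1, and each bit of the next state is then 1 independently with probability $q$. Without a click, the reward is 0 and the next state is $\mathbf0$.
- At the *idle* state $\mathbf0$, the response has no effect. The action *stay* earns $r$ and remains at $\mathbf0$. The action *lure* earns 0 and sets each bit independently with probability $\ell/(3\gamma)$.

We always take $\ell\le0.05$. Every state-action pair then leads to $\mathbf0$ with probability at least $0.4$, so the mixing rate is at least $0.4$.

We use the indicator basis, and let $\alpha$ set each bit independently with probability $1/\kappa$. The condition number is then $\kappa$. Write $V=cH+\mathbf w\cdot\mathbf y$, let $\bar w$ be the mean of the three entries of $\mathbf w$, and put

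$$s=3/\kappa\le3/4,\qquad \lambda=3\gamma pq,\qquad\hat\lambda=3\gamma\hat pq.$$

Since $3\gamma p>1$, we can give either $\lambda$ or $\hat\lambda$ any value in $[0,1]$ by choosing $q$. The objective is $cH+s\bar w$, and the violations are

$$p+\lambda\bar w-c-\mathbf w\cdot\mathbf y\ \ (\text{active}),\qquad r-c\ \ (\text{stay}),\qquad \ell\bar w-c\ \ (\text{lure}).\tag{4}$$

A PWC scheme replaces $(p,\lambda)$ by $(\hat p,\hat\lambda)$ in the first expression. Averaging the constraints at the three unit vectors gives

$$c+(1-\lambda)\bar w\ge p.\tag{5}$$

**Lemma 2.** *Let $r=\ell=0$, $0\le\lambda\le1$, $p>0$ and $H\ge1$. The minimum of $cH+s\bar w$, subject to the violations in Eq. 4 being nonpositive, is $p\min\{H,\ s/(1-\lambda)\}$.*

*Proof.* The function $pH$ is feasible. So is $p|\mathbf y|/(1-\lambda)$ when $\lambda<1$, where $|\mathbf y|$ counts the ones in $\mathbf y$. This gives the upper bound.

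If $\bar w<0$, the constraint at $111$ gives $c\ge p+2|\bar w|$, so the objective is at least $pH$. If $\bar w\ge0$, let $K=\min\{H,s/(1-\lambda)\}$. Since $c\ge0$, Eq. 5 gives $cH+s\bar w\ge K(c+(1-\lambda)\bar w)\ge Kp$. □

The basis satisfies $V(111)+2V(000)=V(100)+V(010)+V(001)$. ALP therefore treats each active bit as a separate user, and evaluates a branching process with discounted reproduction number $\lambda$. With $r=\ell=0$, the true values never exceed $1.5$. Yet the ALP optimum rises steeply to $pH$ as $\lambda$ approaches 1.

## 4 Approximation Error

We analyze the two uses of a PWC scheme, identify the bases for which such schemes are safe, and then give a scheme that is safe for every basis.

### 4.1 Analysis of Piecewise-Constant Schemes

**Theorem 3.** *(a) For every logistic MDP, basis and weighting, the midpoint scheme gives $|\hat J-J|\le\kappa H^2/(2m)$ and $E(\hat V)\le3\kappa H^2/(2m)$.*

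*(b) For every $\gamma\ge0.9$, $\kappa\ge4$ and PWC scheme with $m$ bands, some MDP of Section 3 has*

$$E(\hat V)\ \ge\ \hat J-J\ \ge\ \tfrac1{200}\min\{H,\ \kappa H^2/m\}.$$

*Proof.* (a) Let $V$ be optimal for either LP. Then $V\ge0$ and $\alpha(V)\le H$, so $V\le\kappa H$. It follows that $0\le Q^V_\varphi\le1+\gamma\kappa H\le\kappa H$. The true and banded violations of $V$ thus differ by at most $\kappa H/(2m)$. Apply Observation 1 in both models, and then Eq. 2.

(b) Take $r=\ell=0$ and $\hat\lambda=1-s/H\ge0.925$. Lemma 2 gives $\hat J=\hat pH\ge pH$. By Eq. 3,

$$\hat\lambda-\lambda\ge\frac{\hat\lambda}{11m}\ge\frac3{40m}.$$

Put $t=\kappa H/(40m)$. Then $1-\lambda\ge(1+t)s/H$, so $J\le pH/(1+t)$. Therefore $\hat J-J\ge pHt/(1+t)\ge0.2H\min\{1,t\}$. □

A uniform weighting does not remove the difficulty. With local basis functions, the number of bands can still grow with the number of variables.

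**Proposition 4.** *Fix $k\ge1$. Consider $n+3$ binary state variables, the uniform weighting, and basis functions of at most $2k+1$ variables each. Then $\kappa=O_k(n^k)$. Moreover, there are such a basis and a constant $c_k>0$ with the following property. For $\gamma\ge0.9$, every PWC scheme with $m\le c_kn^kH$ has $E(\hat V)\ge H/25$ on some logistic MDP whose parent sets and reward scopes have size $O(k)$.*

*Proof.* There is a multiset $\Omega$ of $O_k(n^k)$ states on which any $2k+1$ variables are uniformly distributed [2]. Given $V\ge0$, translate $\Omega$ so that it contains a maximizer of $V$. Then $\|V\|_\infty\le|\Omega|\,\alpha(V)$.

For the lower bound, take the model of Section 3 with $r=\ell=0$ and $\hat\lambda=1$, so that $1-\lambda\ge1/(11m)$. Add variables $\mathbf x\in\{\pm1\}^n$. They keep their values when $\mathbf y\ne\mathbf0$, and are all set to 1 when $\mathbf y=\mathbf0$. Multiply the reward by $\beta(\mathbf x)=(\frac1n\sum_ix_i)^{2k}$, which has $\alpha(\beta)\le(2k-1)!!\,n^{-k}$. The basis consists of all products of at most $2k$ of the $x_i$ and at most one of the $y_j$.

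The function $p\beta(\mathbf x)|\mathbf y|/(1-\lambda)$ is feasible, so $J\le10m\,\alpha(\beta)$. In the banded LP, Eq. 5 applied to the states with $\mathbf x=\mathbf1$ gives $\hat V(\mathbf1,\mathbf0)\ge\hat pH$. Every state with $\mathbf y=\mathbf0$ moves to $(\mathbf1,\mathbf0)$, and these states have total weight $1/8$. Since $\hat V\ge0$, we get $\hat J\ge\gamma\hat pH/8\ge0.045H$. Hence $E(\hat V)\ge H/25$ whenever $m\le H/(2000\,\alpha(\beta))$. □

### 4.2 Analysis of ALP-APPROX

ALP-APPROX adds only true constraints, so its objective never exceeds $J$. It fails in a different way. A satisfied constraint can look so badly violated that it hides every other constraint in its band.

**Theorem 5.** *Let $V$ be the output of ALP-APPROX, started from the constraints $V\ge0$, with ties broken arbitrarily.*

*(a) For every logistic MDP, basis and weighting, the midpoint scheme gives $E(V)\le2\kappa H^2/m$.*

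*(b) For every $\gamma\ge0.9$, $\kappa\ge4$ and PWC scheme with $m$ bands, some MDP of Section 3 has $E(V)\ge\frac1{2000}\min\{H,\kappa H^2/m\}$.*

*(c) If also $m\le\kappa H/240$, then $V^*\in\mathcal V$ in that MDP, so exact ALP yields an optimal policy. The greedy policy for $V$ earns less than a $1/(5m)$ fraction of the optimal value from the idle state.*

*Proof.* (a) We have $V\ge0$ and $\alpha(V)\le J\le H$. As in Theorem 3, true and banded violations differ by at most $\kappa H/(2m)$. At termination, every candidate has true violation at most 0, and no pair in its band has a larger banded violation. So no true violation exceeds $\kappa H/m$. Apply Observation 1 and Eq. 2.

We prove (b) and (c) together. Set

$$\tau=\frac1{40m},\qquad\theta=\max\Big\{\tau,\frac{2s}H\Big\},\qquad\lambda=1-\theta,\qquad r=\frac{p\tau}\theta.$$

Let $\ell=2\tau$ if $\theta=\tau$, and $\ell=0$ otherwise. Since $\theta\le0.15$, Eq. 3 gives $\hat\lambda\ge\lambda+3\tau$. Also $\hat\lambda\le3$.

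We first show by induction that no constraint of the idle state is ever generated. Suppose that the master contains none. Then $p|\mathbf y|/\theta$ is feasible for it, so its solution satisfies

$$c\ge0,\qquad cH+s\bar w\le sp/\theta.\tag{6}$$

In particular, $\bar w\le p/\theta$. The banded violations at the idle state are $r-c$ and $\ell\bar w-c$.

- If $\bar w<0$, the banded violation at $111$ is $\hat p+(\hat\lambda-3)\bar w-c>p-c$. This exceeds both idle violations.
- If $0\le\bar w\le p/\theta$, the average banded violation at the unit vectors exceeds $g(\bar w)-c$, where $g(\bar w)=p-\theta\bar w+3\tau\bar w$. Here $g(\bar w)\ge3\tau\bar w\ge\ell\bar w$. Also $g(\bar w)\ge r$, since $g$ is affine with $g(0)=p\ge r$ and $g(p/\theta)=3r$.

All pairs lie in one band, so the only candidate is at an active state. This completes the induction.

The difference between banded and true violation is the same at all active states. At termination, therefore, every active constraint holds. By Eq. 5, the objective is at least $sp/\theta+c(H-s/\theta)$. Since $s/\theta\le H/2$, Eq. 6 forces

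$$V(\mathbf0)=0,\qquad\bar w=p/\theta,\qquad\alpha(V)=sp/\theta.$$

We also have $\alpha(\mathbf0)\ge27/64$.

Suppose that $m>\kappa H/240$. Then $\theta=2s/H$, $\ell=0$ and $r\ge\kappa H/(600m)$. The function $rH+(p-r)|\mathbf y|/\theta$ is feasible for exact ALP, so $\alpha(V)-J\ge-rH/2$. Since $V^*(\mathbf0)\ge rH$, Eq. 2 gives

$$E(V)\ge\Big(\frac{27}{32}-\frac12\Big)rH\ge\frac{\kappa H^2}{2000m}.$$

Suppose instead that $m\le\kappa H/240$. Then $\theta=\tau$ and $r=p$, so $V^*$ is the constant $pH$, and exact ALP returns it. Thus $E(V)\ge\alpha(\mathbf0)\,pH\ge H/6$. At the idle state, the backup of $V$ is $\ell\bar w=2p$ for *lure* and $p$ for *stay*, so the greedy policy lures. The function

$$U(\mathbf y)=3\tau H+1.5\cdot\mathbb 1[\mathbf y\ne\mathbf0]$$

dominates its own backup under this policy. At active states this follows from $p+1.5\gamma p\le1.5$, and at the idle state from $1.5\ell=3\tau$. The policy's value at $\mathbf0$ is therefore at most $3\tau H<pH/(5m)$. □

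### 4.3 Bases That Admit a Uniform Guarantee

We call $\mathcal V$ a *state aggregation* if it consists of all functions that are constant on the cells of some partition of the states. This includes the case of no approximation.

**Theorem 6.** *(a) There is a PWC scheme with $m$ bands for which $E(\hat V)\le\frac\pi4H^{3/2}/m$ for every logistic MDP, state aggregation and weighting.*

*(b) For $\gamma\ge0.9$, every PWC scheme with $m$ bands has $E(\hat V)=\Omega(\min\{H,H^{3/2}/m\})$ on some instance in which $\mathcal V$ contains all functions.*

*(c) Suppose that $\mathcal V$ is not a state aggregation. Then there is $\gamma_0<1$ such that, for every $\gamma>\gamma_0$ and every PWC scheme, some weighting and some logistic MDP on the same states have $J=0$ and $\hat J=H$. The dynamics of this MDP need not be factored.*

*Proof.* (a) Write $p=\sin^2\vartheta$. Cut the range $[0,\pi/2]$ of $\vartheta$ into $m$ equal bands and use their midpoints, so that $|\vartheta-\hat\vartheta|\le\Delta=\pi/(4m)$.

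For a state aggregation, ALP is the exact LP of an MDP whose states are the cells. Its actions at a cell are the pairs $(\mathbf x,\mathbf a)$ with $\mathbf x$ in that cell. The same holds for the banded LP. On cells of positive weight, optimal solutions equal the optimal value functions of these two MDPs. It suffices to compare the values of a fixed policy in the two.

Given the history, the two laws of the next response and state have Hellinger affinity

$$\sqrt{p\hat p}+\sqrt{(1-p)(1-\hat p)}=\cos(\vartheta-\hat\vartheta)\ge\cos\Delta.$$

By induction, the laws of the first $t$ steps have affinity at least $\cos^t\Delta$. Their total variation distance is then at most $\sqrt{1-\cos^{2t}\Delta}\le\Delta\sqrt t$. By Jensen's inequality, the values differ by at most $\Delta\sum_{t\ge1}\gamma^{t-1}\sqrt t\le\Delta H^{3/2}$.

(b) Take $p$ as in Eq. 3 and $T=\lfloor H\rfloor\ge10$. The MDP counts its clicks $K$ for $T$ steps with no reward, and then earns $g(K)$ at every later step. Here $g(K)$ is $\frac12+(K-Tp)/(4\sqrt T)$, clipped to $[0,1]$. Put all the weight on the initial state.

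With click probability $p'$, that state has value $\gamma^TH\,G(p')$, where $G(p')=\mathbb E\,g(\mathrm{Bin}(T,p'))$ and $\gamma^T\ge1/3$. We have

$$G'(p')=T\,\mathbb E[g(K'+1)-g(K')]\ge0,\qquad K'\sim\mathrm{Bin}(T-1,p').$$

Let $p\le p'\le p+0.06/\sqrt T$. By Chebyshev's inequality, $K'$ is within $\sqrt T$ of its mean with probability at least $3/4$. In that event, both $K'$ and $K'+1$ are within $2\sqrt T$ of $Tp$. So $G'(p')\ge3\sqrt T/16$, and $G(\hat p)-G(p)=\Omega(\min\{1,\sqrt T/m\})$.

(c) Consider the distinct vectors of basis function values taken by the states. They are linearly dependent, since otherwise $\mathcal V$ would be a state aggregation. Some dependency involves a vertex of their convex hull. Indeed, if one vector is not a vertex, it is a convex combination of vertices, and otherwise any dependency will do.

Let $S_0$ be the set of states at that vertex, and let $\mathbf x_0\in S_0$. Since $\mathcal V$ contains the constants, the coefficients of the dependency sum to zero. Separating them by sign gives distributions $\nu^+,\nu^-$ outside $S_0$ and a number $\omega>0$ with

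$$\omega V(\mathbf x_0)+(1-\omega)\,\nu^+(V)=\nu^-(V)\qquad\forall\,V\in\mathcal V.\tag{7}$$

Because $S_0$ corresponds to a vertex, we have $\omega<1$, and some $\beta\in\mathcal V$ is zero on $S_0$ and positive elsewhere. Let $\gamma_0=1-\omega$, and put all the weight on $\mathbf x_0$.

For $t\in[0,1]$, define a one-action MDP as follows. States in $S_0$ earn 0 and move to $\mathbf x_0$. The others earn 1, and move to a sample from $\nu^+$ with probability $t$ and to $\mathbf x_0$ otherwise. Let $J(t)$ be its ALP optimum.

If $V$ is feasible and $V(\mathbf x_0)=cH$ with $c<1$, then $(V-cH)/(1-c)$ is feasible and vanishes at $\mathbf x_0$. Hence $J(t)\in\{0,H\}$. A feasible function that vanishes at $\mathbf x_0$ is nonnegative, so it remains feasible when $t$ decreases.

For small $t>0$, a multiple of $\beta$ is feasible, so $J(t)=0$. At $t=(1-\omega)/\gamma<1$, a feasible $V$ with $V(\mathbf x_0)=0$ would satisfy $\nu^-(V)\ge1+(1-\omega)\nu^+(V)$, contradicting Eq. 7. Thus $J(t)$ jumps from $0$ to $H$ at some $t^*\in(0,1)$.

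Finally, take $p<\hat p$ as in Eq. 3. Given the response, let the probability of moving to $\nu^+$ be

$$t^*+\zeta\big(\mathbb 1[\varphi=\top]-(p+\hat p)/2\big)$$

for a small $\zeta>0$. The true model has $t<t^*$, and the banded model has $t>t^*$. □

The weighting in (c) can be made strictly positive. Mixing in a vanishing amount of the uniform distribution gives $J\to0$ and $\hat J\to H$.

The proof of (a) also sharpens the policy evaluation bound of [9] under its own mixing assumption. A block of $L=\lceil1/\mu\rceil$ steps contracts earlier total variation error by a factor $e^{-1}$ and adds at most $\Delta\sqrt L$. The value error is therefore $O(H/(m\sqrt\mu))$, compared with $O(H\sqrt{\|\mathbf u\|_1/(m\mu)})$ in [9].

### 4.4 Rounding Both Probabilities Down

Every PWC scheme overestimates the probability of one response, which can push the model past its threshold. *ALP-FLOOR* avoids this. It solves the banded LP with $m$ equal bands, where the band from $(i-1)/m$ to $i/m$ has

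$$\hat p^\top=\frac{i-1}m,\qquad\hat p^\bot=1-\frac im.$$

Constraint generation for this LP still takes one linear Boolean optimization per band, and these can run in parallel.

**Theorem 7.** *(a) For every logistic MDP, basis and weighting, ALP-FLOOR satisfies $\hat J\le J$ and $\hat V\ge V^*-H^2/m$. Hence $E(\hat V)\le2H^2/m$.*

*(b) For $\gamma\ge0.9$, every band scheme with $m$ bands has $E(\hat V)\ge\frac1{10}\min\{H,H^2/m\}$ on some instance with the indicator basis and a strictly positive weighting.*

*Proof.* (a) A function that is feasible for exact ALP has $Q^V_\varphi\ge0$. It stays feasible when the coefficients are lowered, so $\hat J\le J$.

Let $D=\max(V^*-\hat V)$, and suppose that $D>0$. Take a state $\mathbf x$ attaining $D$ and an optimal action there. Since $0\le Q^{V^*}_\varphi\le H$ and the coefficients lose total mass $1/m$,

$$\hat V(\mathbf x)\ge\sum_\varphi\hat p^{\varphi}\big(Q^{V^*}_\varphi-\gamma D\big)\ge V^*(\mathbf x)-H/m-\gamma D.$$

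So $D\le H^2/m$, and Eq. 2 gives the bound on $E$.

(b) Take the band containing the interval $I$ of Section 3, and let $\xi=1-\hat p^\top-\hat p^\bot$.

Suppose that $\xi\ge\min\{1/H,\,0.2/m\}$. Use a single state with reward 1 and response probability in $I$. Then

$$E(\hat V)=H-\frac{1-\xi}{1-\gamma(1-\xi)}=\frac{\xi H^2}{1+\gamma\xi H}\ge\tfrac12\min\{H,\xi H^2\},$$

which suffices.

Otherwise, $\xi$ is less than the length of $I$. After exchanging the responses if necessary, some $p\in I$ then has $\hat p^\top>p$. Use the model of Section 3 with this $p$, with $r=\ell=0$, and with $3\gamma\hat p^\top q=1$. Its banded LP is the LP of Lemma 2 with $(p,\lambda,H)$ replaced by $(\hat p^\top,1,H')$, where

$$H'=\frac1{1-\gamma(1-\xi)}\ge\frac H2.$$

Thus $\hat J\ge0.2H$. The true model has $\lambda<1$, so $J\le ps/(1-\lambda)$, which tends to 0 as $\kappa\to\infty$. □

## 5 Extensions to Other Solution Methods

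ALP-FLOOR is nearly as accurate as exact ALP, but its objective may be far below $J$. We now show that efficient methods cannot be expected to reproduce exact ALP more closely.

Fix $\gamma=0.9$. Take a subset-sum instance with positive integers $b_1,\dots,b_n$ and a target $0\le b_0\le B$, where $B=\sum_{j\ge1}b_j$. Put $N=n+3$ and $\zeta=\gamma^N/(NB)$. The actions are $\mathbf a\in\{0,1\}^n$, and the logit is

$$f(\mathbf a)=\zeta\Big(\sum_{j\ge1}b_ja_j-b_0\Big)\in[-1,1].$$

The state $\mathbf z\in\{0,1\}^N$ is a calendar of future visits, and the reward is $z_1$. Let $z_{N+1}=0$. The next value $z_i'$ is 1 if $z_{i+1}=1$. Otherwise, it is 1 with probability $q_i(\mathbf a)$ if $z_1=1$ and $\varphi=\top$, and it is 0 in all other cases. For numbers $d_i\in\{\gamma^i,\gamma\}$ specified below, let

$$q_1=q_2=q_3=\frac{2-\zeta(B-b_0)}{d_1+d_2+d_3},\qquad q_{j+3}(\mathbf a)=\frac{\zeta b_j(1-a_j)}{d_{j+3}}.$$

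These are probabilities, with $\sum_{i>3}q_i\le1/N$. They satisfy

$$\sum_id_iq_i(\mathbf a)=2-f(\mathbf a),\qquad\sum_i(i-1)q_i(\mathbf a)\le4.\tag{8}$$

We use the indicator basis, so $V=w_0+\sum_iw_iz_i$. Given $\varphi$, each constraint is a sum of terms whose scopes lie in sets $\{z_1,z_{i+1},a_{i-3}\}$. These sets overlap only in $z_1$, so the treewidth is two. For an ordinary DBN of this width, ALP has an exact formulation of polynomial size [7].

We need two inequalities. With $t=f/2$, we have $\sigma(f)(2-f)=1-t^2+(\tanh t-t)(1-t)$ and $|\tanh t-t|\le|t|^3/3$. Hence

$$\sigma(f)(2-f)\le1-f^2/8\quad\text{for }|f|\le1,\text{ with equality at }f=0.\tag{9}$$

Also, for $\mathbf v\ge0$, a union bound gives

$$\mathbf v\cdot\mathbf z-\gamma\,\mathbb E[\mathbf v\cdot\mathbf z']\ \ge\ z_1\Big(v_1-\gamma\sigma(f)\sum_iq_iv_i\Big)+\sum_{i<N}(v_{i+1}-\gamma v_i)z_{i+1}.\tag{10}$$

At each unit vector $\mathbf z=\mathbf e_i$, Eq. 10 is an equality for every $\mathbf v$.

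### 5.1 Computing the ALP Optimum

**Theorem 8.** *Consider logistic MDPs with one response variable, $n$ binary action variables, $n+3$ binary state variables, logits in $[-1,1]$, $\gamma=0.9$, and treewidth two given the response. Use the indicator basis and a strictly positive product weighting, whose marginals may be exponentially small. It is NP-hard to distinguish $J\le2^{-n}$ from $J\ge3$.*

*Proof.* Take $d_i=\gamma^i$, and let $\alpha$ set each bit with probability $\rho=2^{-n}\zeta^2/80$. All parameters are rationals of polynomial length.

If no subset sums to $b_0$, then $|f|\ge\zeta$ for every action. By Eqs. 8–10, the function $V=8\zeta^{-2}\sum_i\gamma^{i-1}z_i$ is feasible. So $J\le80\rho/\zeta^2=2^{-n}$.

Now suppose that $f(\mathbf a)=0$ for some $\mathbf a$. Let $V$ be feasible, and put $c=(1-\gamma)w_0\ge0$. The constraint at $\mathbf e_{i+1}$ is $c+w_{i+1}\ge\gamma w_i$, so $w_i\ge\gamma^{i-1}w_1-(i-1)c$. By Eq. 8, the constraint at $(\mathbf e_1,\mathbf a)$ then gives

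$$c+w_1\ge1+\frac\gamma2\sum_iq_iw_i\ge1+w_1-2c.$$

Thus $c\ge1/3$ and $V(\mathbf0)\ge10/3$. Since $V\ge0$ and $\alpha(\mathbf0)\ge1-N\rho\ge0.9$, we get $J\ge3$. □

### 5.2 Compiling the Constraints

Let $W_\varepsilon$ be the set of weight vectors with no violation above $\varepsilon$. An *$\varepsilon$-compilation* of size $M$ is a linear system with $M$ inequalities whose projection $P$ onto the weights satisfies $W_0\subseteq P\subseteq W_\varepsilon$. It may use any number of equations and auxiliary variables.

We use two known results. The extension complexity of a polytope of positive dimension equals the nonnegative rank of its slack matrix [16]. For all large $n'$, some graph of bounded degree on $n'$ vertices has a stable set polytope of extension complexity $2^{\Omega(n')}$ [10, Main Thm. 4].

**Theorem 9.** *For infinitely many $n$, there is a logistic MDP of the kind in Theorem 8 for which, with the indicator basis, every $\varepsilon$-compilation has size $2^{\Omega(n)}$. This holds for every finite $\varepsilon\ge0$.*

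*Proof.* Take $d_i=\gamma$, and let $F=\{\mathbf a:f(\mathbf a)=0\}$. The polyhedra $W_0$ and $W_\varepsilon$ have the same recession cone $\mathcal K$, so this is also the recession cone of $P$. Deleting the constant terms from a compilation therefore describes $\mathcal K$ with $M$ inequalities.

Let $g$ be an affine function that is nonnegative on $F$. The functions $q_2,q_4,q_5,\dots,q_N$ span the affine functions of $\mathbf a$. We can thus choose $\boldsymbol\eta$ with

$$\eta_1=0,\qquad-\frac\gamma2\sum_iq_i(\mathbf a)\eta_i=g(\mathbf a).$$

Put $\mathbf v=\mathbf1+t\boldsymbol\eta$ for a small $t>0$. Then $\mathbf v\ge0$ and $v_{i+1}\ge\gamma v_i$. By Eqs. 8 and 9, the coefficient of $z_1$ in Eq. 10 is positive for $\mathbf a\notin F$, and equals $t\,g(\mathbf a)$ for $\mathbf a\in F$. Hence $(0,\mathbf v)\in\mathcal K$. For $\mathbf a\in F$, its slack in the homogeneous constraint of $(\mathbf e_1,\mathbf a)$ is $t\,g(\mathbf a)$.

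Let $g$ range over the facets of $\operatorname{conv}F$. Up to positive scaling of its columns, the slack matrix of $\operatorname{conv}F$ is then a matrix of slacks of valid inequalities at points of $\mathcal K$. By Farkas' lemma, it has nonnegative rank at most $M$. So $M$ is at least the extension complexity of $\operatorname{conv}F$.

It remains to choose the numbers. Take a graph from [10], discard its isolated vertices, and number its edges. Use one item $4^e$ for each edge $e$, one item $\sum_{e\ni v}4^e$ for each vertex $v$, and the target $\sum_e4^e$. No carries occur in base 4, so $F$ is defined by the equations $a_u+a_v+a_e=1$ for the edges $e=uv$. Thus $\operatorname{conv}F$ projects onto the stable set polytope, and $n=O(n')$. □

## 6 Concluding Remarks

We have determined, up to constant factors, the worst-case number of predetermined bands that ALP needs for logistic MDPs. The factor $\kappa$ in the cost of piecewise-constant approximation persists under rapid mixing, small logits and any choice of band constants. Rounding both response probabilities down removes it, with the same number of Boolean optimizations per iteration.

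These are worst-case results, and they are consistent with the good behavior that Mladenov et al. observed with 25 to 100 bands. The guarantee for ALP-FLOOR concerns weighted value error, and does not by itself bound the loss of the greedy policy. Theorem 9 does not cover compilations that need only be accurate for bounded weights. It would be useful to learn how close models fitted to user data come to the threshold of Section 3.
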